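# STRONG GAUSSIAN APPROXIMATION AND SEQUENTIAL CONFIDENCE INTERVALS FOR A CLASS OF RESIDUAL VARIANCE ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liitiäinen, Corona and Xia proved a central limit theorem for a class of nearest neighbor residual variance estimators $S_N$. We couple the entire sequence $N(S_N-\mathrm E S_N)$ with a Gaussian sequence, without assuming smoothness or any condition on the input distribution. Four output moments suffice. With $q>4$ moments and a non-constant squared residual, the almost sure error is $N^{2/q}$ up to logarithms, and this exponent is optimal. We deduce a functional limit theorem with a non-Brownian limit, a law of the iterated logarithm, and confidence intervals valid simultaneously for all large sample sizes.

## 1. Introduction

For i.i.d. observations $(X_i,Y_i)$ in $\mathbb R^n\times\mathbb R$, the residual variance
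$$V=\mathrm E[(Y_1-\mathrm E[Y_1|X_1])^2]$$
is the smallest mean squared error of any predictor. Nearest neighbor methods estimate it by comparing outputs at nearby inputs. Liitiäinen, Corona and Xia [18] placed many such estimators $S_N$ in one class. Their main result, Theorem 2, states that $\sqrt N(S_N-\mathrm ES_N)$ is asymptotically normal, with a variance involving two distribution-free constants. It assumes an input density, all moments of $X_1$, eight moments of $Y_1$, and Hölder-type continuity of four conditional moment functions.

Related normal limits are known for a split-sample estimator [9], for general nearest neighbor statistics [6], for graph correlations [19, 14], and for a test of conditional mean independence [5]. They all concern one sample size at a time. They do not justify recomputing an interval as data accumulate, or stopping when the estimate appears stable.

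Such questions require an approximation of the whole sequence. For i.i.d. sums with $p>2$ moments, the Komlós–Major–Tusnády theory [16] gives a Brownian approximation with error $o(N^{1/p})$. Strong approximations underlie sequential inference for means [24] and U-statistics [4]. The closest nearest neighbor result that we know is due to Krebs [17]. He treats homogeneous points in growing windows, proves a law of the iterated logarithm, and obtains a Brownian approximation with error about $N^{1/4}$ for Poisson points in a cylinder. In an i.i.d. sample, new points instead fall among the old ones and rewire the graph, and Brownian motion is no longer the correct limit. Non-Brownian weak limits of a similar kind occur for sequential U-processes [10].

The aim of this paper is a strong approximation with the Komlós–Major–Tusnády exponent for every estimator in the class of [18] and every input distribution. The normal limit of [18] follows under a fourth moment and without continuity assumptions.

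The proof combines a dyadic decomposition, as in [16], with Chatterjee's covariance identity [6]. We use part of the Gaussian target for smoothing, as in high-dimensional central limit theory [12]. A different route from Stein's method to strong embeddings appears in [7]. We have not optimized the logarithmic factors. As in [18], the results are centered at $\mathrm ES_N$; Section 3 explains when $V$ may be substituted.

## 2. Estimators

### 2.1. Basic Definitions and Assumptions

Attach an independent uniform label $\xi_i\in[0,1]$ to each observation and put $Z_i=(X_i,Y_i,\xi_i)$. The neighbors $j$ of $i$ are ranked by $|X_j-X_i|$, with ties broken by $|\xi_j-\xi_i|$. We write $N[i,l]$ for the index of the $l$-th neighbor among the first $N$ observations, with $N[i,0]=i$. The *$\ell$-list* of a point consists of the point and its $\ell$ nearest neighbors.

Set $m(x)=\mathrm E[Y_1|X_1=x]$, $r_i=Y_i-m(X_i)$ and
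$$\sigma(x)^2=\mathrm E[r_1^2|X_1=x],\qquad V_4'(x)=\mathrm{Var}[r_1^2|X_1=x].$$
We abbreviate $\sigma_i=\sigma(X_i)$ and define
$$\theta=(\theta_0,\theta_1,\theta_2)=\big(\mathrm{Var}[\sigma_1^2],\ \mathrm E\sigma_1^4,\ \mathrm EV_4'(X_1)\big).$$
The $L^p$ norm of a random variable is $\|\cdot\|_p$, the $\ell^p$ norm of a vector is $|\cdot|_p$, and $I(\cdot)$ is an indicator. Positive constants $c,C$ may depend on $n$, the estimator and the law of $Z_1$. Our standing assumption is:

**(B1)** *The observations are i.i.d. and $\mathrm EY_1^4<\infty$.*

### 2.2. The Estimation Framework

Following [18], fix $K\ge1$ and let
$$S_N=\frac1N\sum_{i=1}^N\sum_{j,j'=0}^K W_{j,j'}(X_{N[i,0]},\dots,X_{N[i,K]})\,Y_{N[i,j]}Y_{N[i,j']}. \tag{1}$$
Here $W$ is a bounded measurable matrix function with trace one and with zero row and column sums. Collecting terms gives
$$NS_N=\sum_{i,j\le N}w^N_{ij}Y_iY_j$$
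for a symmetric matrix $w^N$ determined by the inputs and labels. We study
$$T_N=N(S_N-\mathrm ES_N),\qquad v_N^2=N\,\mathrm{Var}[S_N],$$
with $T_N=0$ for $N\le K$. The next condition is needed only to identify a limiting covariance.

**(B2)** *$X_1$ has a Lebesgue density, and $W$ is unchanged when a map $x\mapsto sx+t$, with $s>0$ and $t\in\mathbb R^n$, is applied to all its arguments.*

This is the invariance used in the proofs of [18].

### 2.3. Examples

The class contains the local linear estimator of [22], the first neighbor estimator
$$S_N=\frac1{2N}\sum_i(Y_{N[i,1]}-Y_i)^2, \tag{2}$$
and the product estimator of [11],
$$S_N=\frac1N\sum_i(Y_{N[i,1]}-Y_i)(Y_{N[i,2]}-Y_i). \tag{3}$$

### 2.4. Asymptotic Distribution and Variance

A *Gaussian coupling* is a joint construction of $(Z_i)_{i\ge1}$ and a centered Gaussian sequence $(G_N)$ such that $\mathrm E[G_MG_N]=\mathrm E[T_MT_N]$ for all $M,N$.

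**Theorem 1.** *Let $S_N$ be any estimator (1), and let (B1) hold.*

*(a) There is a Gaussian coupling such that*
$$T_N-G_N=o\big(\sqrt{N\log\log N}\big)\ \text{ a.s.},\qquad \max_{M\le N}|T_M-G_M|=o_P(\sqrt N).$$

*(b) If $\mathrm{Var}[r_1^2]>0$ and $\mathrm E|Y_1|^q<\infty$ for some $q>4$, there is a Gaussian coupling such that*
$$T_N-G_N=O\big(N^{2/q}(\log N)^{85}\big)\quad\text{a.s.}$$
*If, in addition, $Y_1$ is bounded, the factor $N^{2/q}$ may be omitted.*

*(c) Let $Y_1$ be independent of $X_1$, with a finite moment of order $q>4$ and of no higher order. If $\rho<2/q$, no Gaussian coupling satisfies $T_N-G_N=O(N^\rho)$ a.s.*

The moment in (B1) cannot be lowered. Indeed, $NS_N$ is a quadratic in $Y_1$ whose leading coefficient has mean one. It therefore fails to be square integrable when $Y_1$ is independent of $X_1$ and $\mathrm EY_1^4=\infty$.

Under (B2), the two universal constants of [18] extend to two universal functions.

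**Theorem 2.** *Under (B1)–(B2), we have the weak convergence in $D[0,\infty)$*
$$\big(T_{\lfloor Nt\rfloor}/\sqrt N\big)_{t\ge0}\ \Rightarrow\ B_\theta=\sqrt{\theta_0}\,B_0+\sqrt{\theta_1}\,B_1+\sqrt{\theta_2}\,B_2 .$$
*The $B_j$ are independent continuous centered Gaussian processes starting at zero, $B_0$ is a standard Brownian motion, and*
$$\mathrm E[B_j(s)B_j(t)]=sA_j(s/t)\qquad(0<s\le t,\ j=1,2).$$
*The functions $A_1,A_2$ depend only on $n$ and $W$. If $V>0$, then $B_\theta$ is not a multiple of Brownian motion.*

Evaluation at $t=1$ gives the normal limit of [18, Theorem 2], with variance $\theta_0+A_1(1)\theta_1+A_2(1)\theta_2$.

## 3. Confidence Intervals

We use a variant of the variance estimator of [18], which builds on [11]. Put
$$\hat\sigma_i^4=\tfrac14(Y_i-Y_{N[i,1]})^2(Y_{N[i,2]}-Y_{N[i,3]})^2,\qquad 
\hat V'_{4,i}=\prod_{j=1}^4(Y_i-Y_{N[i,j]})-\hat\sigma_i^4,$$
and let $\hat v_N^2$ be the positive part of
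$$\frac1N\sum_i\Big\{\hat\sigma_i^4\Big(1+2\sum_{j\ne i}(w^N_{ij})^2\Big)+\hat V'_{4,i}(w_{ii}^N)^2\Big\}-S_N^2 .$$

**Theorem 3.** *If (B1) holds and $V>0$, then $\hat v_N/v_N\to1$ a.s., and $\sqrt N(S_N-\mathrm ES_N)/\hat v_N$ is asymptotically standard normal. For either sign,*
$$\limsup_{N\to\infty}\ \pm\frac{\sqrt N\,(S_N-\mathrm ES_N)}{\hat v_N\sqrt{2\log\log N}}=1\quad\text{a.s.}$$

Thus the usual normal intervals are asymptotically valid for every input distribution, yet they almost surely miss $\mathrm ES_N$ infinitely often.

To obtain simultaneous coverage, fix $\alpha\in(0,1)$ and a continuous function $g:[1,\infty)\to(0,\infty)$ with $g(t)/\sqrt{t\log\log t}\to\infty$. Let $c_\alpha(\theta)$ be the $(1-\alpha)$-quantile of $\sup_{t\ge1}|B_\theta(t)|/g(t)$. It depends on the data distribution only through $\theta$, which we estimate by
$$\hat\theta_N=\Big(\big(N^{-1}\textstyle\sum_i\hat\sigma_i^4-S_N^2\big)_+,\ \ N^{-1}\sum_i\hat\sigma_i^4,\ \ \big(N^{-1}\sum_i\hat V'_{4,i}\big)_+\Big).$$

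**Theorem 4.** *If (B1)–(B2) hold and $V>0$, then*
$$\lim_{M\to\infty}P\Big(|S_N-\mathrm ES_N|\le c_\alpha(\hat\theta_M)\frac{\sqrt M\,g(N/M)}{N}\ \text{ for all }N\ge M\Big)=1-\alpha .$$

Theorems 3 and 4 remain true with $V$ in place of $\mathrm ES_N$ whenever the bias is $o(N^{-1/2})$. For Theorem 4 this follows from $g(t)\ge c\sqrt t$.

For example, consider (3) with bounded inputs and with $m$ Hölder continuous of order $\varrho\in(n/4,1]$. Its bias is at most $C\,\mathrm E|X_{N[1,2]}-X_1|^{2\varrho}$ in absolute value. The open balls with centers $X_i$ and radii $|X_{N[i,2]}-X_i|/2$ cover no point more than twice. A volume comparison therefore bounds the bias by $CN^{-\min(1,2\varrho/n)}=o(N^{-1/2})$.

## 4. Analytic Demonstration

For the estimator (2), $A_1$ has a closed form. Take a unit Poisson process with a point added at the origin, and call each other point *old* independently with probability $u$. Let $x$ be the old point nearest to the origin. By symmetry in the formula of Section 6.2, $A_1(u)$ is the sum of two probabilities in the full process: that $x$ is the nearest neighbor of the origin, and that the origin is the nearest neighbor of $x$. Hence
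$$A_1(u)=u+\int_0^\infty ue^{-y-u(1-\kappa_n)y}\,dy=u+\frac{u}{1+(1-\kappa_n)u},$$
where $\kappa_n$ is the fraction of a unit ball covered by another unit ball centered on its boundary.

Take $n=1$, so that $\kappa_1=1/2$, and residuals $\pm1$, so that $\theta=(0,1,0)$. The correlation of $S_N$ and $S_{2N}$ then tends to $0.54/\sqrt2\approx0.38$. A Brownian approximation would give $1/\sqrt2\approx0.71$.

## 5. Auxiliary Results

### 5.1. Nearest Neighbors

The first two lemmas are standard consequences of arguments of Stone [23] and Hoeffding [15].

**Lemma 1.** *(i) In any finite sample, each point belongs to at most $C\ell$ of the $\ell$-lists, where $C$ depends only on $n$.*

*(ii) For fixed $j$ and $f\ge0$, we have $\mathrm Ef(Z_{N[1,j]})\le C\,\mathrm Ef(Z_1)$. If $f(X_1)\in L^p$ with $1\le p<\infty$, then $\|f(X_{N[1,j]})-f(X_1)\|_p\to0$.*

*(iii) In an i.i.d. sample, fix an index $i$ and a set containing at least a fifth of the other indices. The probability that this set contains fewer than $\ell/10$ of the $\ell$ nearest neighbors of $i$ is at most $e^{-\ell/50}$.*

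*Proof.* Cover $\mathbb R^n\setminus\{0\}$ by finitely many open cones, within each of which all angles are less than $\pi/3$. Among $\ell+1$ points in one cone with apex $X_i$, the farthest is strictly closer to the other $\ell$ than to $X_i$. For points located at $X_i$, apply the same argument to the labels. This proves (i).

Exchangeability now gives the inequality in (ii). That inequality reduces the convergence to bounded continuous $f$, for which it holds because $X_{N[1,j]}\to X_1$ a.s.

The neighbors of $i$ appear in uniformly random order, so (iii) is Hoeffding's inequality for sampling without replacement. □

**Lemma 2.** *Let $x_1,\dots,x_M$ be random variables in $[0,b]$ with sum $S$, and let $p\ge1$. If they are i.i.d., then $\|S\|_p\le2\mathrm ES+pb$. If they are exchangeable, then for every fixed index set $J$,*
$$\Big\|\sum_{j\in J}x_j\Big\|_p\le\frac{2|J|}M\|S\|_p+pb .$$

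*Proof.* In the i.i.d. case, $\mathrm Ee^{S/b}\le e^{2\mathrm ES/b}$, so $P(S>2\mathrm ES+by)\le e^{-y}$. In the exchangeable case, condition on the multiset of values. Exponential moments under sampling without replacement are bounded by those under sampling with replacement [15, Theorem 4], so the same argument applies. □

### 5.2. Results for Local Random Variables

For a measurable *kernel* $h(z_0,\dots,z_K)$, put
$$U_N(h)=\sum_{i\le N}h(Z_{N[i,0]},\dots,Z_{N[i,K]}),\qquad T_N(h)=U_N(h)-\mathrm EU_N(h),$$
with $U_N(h)=0$ for $N\le K$. We call $H\ge0$ an *envelope* of $h$ if $|h|\le\max_jH(z_j)$ and $\|H\|_2=\|H(Z_1)\|_2<\infty$. Constants in this subsection depend only on $n$ and $K$.

For $1\le l\le K+1$, let $h^{(l)}(z_0,\dots,z_{K+1})$ be $h$ evaluated with $z_l$ omitted, and set
$$\mathcal Lh=(K+1)h^{(K+1)}-\sum_{l=1}^Kh^{(l)} .$$
Let $\mathcal F_N$ be the decreasing σ-fields generated by the unordered set $\{Z_1,\dots,Z_N\}$ and by $Z_{N+1},Z_{N+2},\dots$

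**Lemma 3.** *If $h$ has envelope $H$, then for $N\ge K+2$,*
$$\|T_N(h)\|_2^2\le C\sum_l\mathrm EU_N\big((h^{(l)})^2\big)\le CN\|H\|_2^2, \tag{4}$$
$$\mathrm E[T_{N-1}(h)|\mathcal F_N]=T_N(h)-T_N(\mathcal Lh)/N. \tag{5}$$
*Moreover, for all $M\le N$,*
$$\|T_N(h)-T_M(h)\|_2\le C\|H\|_2\sqrt{N-M}. \tag{6}$$

*Proof.* Let $U_N^{-j}$ be $U_N=U_N(h)$ recomputed without $Z_j$. The deletion removes term $j$, and it replaces term $i$ by the corresponding value of $h^{(l)}$ when $j=N[i,l]$ with $1\le l\le K$. At most $C$ terms are affected. Thus $\sum_j(U_N-U_N^{-j})=U_N(\mathcal Lh)$, which gives (5), and
$$\sum_j(U_N-U_N^{-j})^2\le C\sum_lU_N\big((h^{(l)})^2\big)\le C\sum_{i\le N}H(Z_i)^2. \tag{7}$$
The Efron–Stein inequality gives (4).

By (5),
$$T_N(h)-T_{N-1}(h)=\delta_N+T_N(\mathcal Lh)/N, \tag{8}$$
where the $\delta_N$ are reverse martingale differences. By (7) and symmetry, $\|\delta_N\|_2\le C\|H\|_2$. Orthogonality, (4) and the bound $\sum_{M<j\le N}j^{-1/2}\le2\sqrt{N-M}$ give (6). The finitely many initial increments are absorbed in $C$. □

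Let $\mathbb G$ be an isonormal Gaussian process on the centered square integrable functions of $(Z_i)$. Thus $\mathbb G$ is linear and preserves covariances.

We use the following consequence of the Sudakov–Fernique and Gaussian concentration inequalities. If a separable centered Gaussian process satisfies $\mathrm E(\zeta_t-\zeta_s)^2\le\epsilon^2|t-s|$, then
$$\Big\|\sup_{s\le t\le s+\ell}|\zeta_t-\zeta_s|\Big\|_p\le C\epsilon\sqrt{p\ell}\qquad(p\ge1). \tag{9}$$

**Lemma 4.** *If the kernels $h_1,h_2,\dots$ have a common envelope $H$ and $M\ge K+3$, then*
$$\mathrm E\sup_{j\ge1}\ \max_{2^{j-1}M\le N\le2^jM}\frac{|T_N(h_j)|}{\sqrt{2^jM\log(j+2)}}\le C\|H\|_2 .$$
*The same bound holds for $\mathbb G(T_N(h_j))$.*

*Proof.* Normalize $\|H\|_2=1$. First let $h$ have envelope $\min(H,b)$, and write $U=U_N(h)$. The modified logarithmic Sobolev inequality [3, Theorem 6.6] states that
$$\mathrm{Ent}(e^{tU})\le\sum_j\mathrm E\big[e^{tU}\phi(-t(U-U^{-j}))\big],\qquad\phi(x)=e^x-x-1 .$$
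For $|t|\le c/b$, the right side is at most $t^2\mathrm E[Qe^{tU}]$, where $Q=C\sum_i\min(H(Z_i),b)^2$, by (7). Entropy duality gives
$$2t^2\mathrm E[Qe^{tU}]\le\mathrm{Ent}(e^{tU})+\mathrm E[e^{tU}]\log\mathrm Ee^{2t^2Q}.$$
Hence $\mathrm{Ent}(e^{tU})\le Ct^2N\,\mathrm Ee^{tU}$. Herbst's argument yields $\log\mathrm Ee^{tT_N(h)}\le Ct^2N$ for $|t|\le c/b$, so
$$\|T_N(h)\|_p\le C(\sqrt{pN}+pb)\qquad(p\ge2).$$
This also holds for $\mathcal Lh$. By (8) and Doob's inequality, it holds for $\max_{N/2\le N'\le N}|T_{N'}(h)|$ as well.

We now truncate as in [1]. Put $p_j=2\log(j+2)$ and $b_j=\sqrt{2^jM/\log(j+2)}$. Split $h_j$ according to whether $\max_lH(z_l)\le b_j$.

For the bounded part, the $j$-th normalized maximum has $L^{p_j}$ norm at most $C$. Since $\sum_je^{-p_j}<\infty$, the supremum of these maxima has mean at most $C$.

For the other part, Lemma 1(i) bounds the sum of the means of the normalized maxima by $C\sum_jb_j\mathrm E[H\,I(H>b_j)]$. This is at most $C$ because $b_j$ grows geometrically.

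The Gaussian statement follows from (6) and (9), with the same exponents $p_j$. □

### 5.3. Asymptotic Covariance of Weighted Averages of Residuals

From now on $h=\sum W_{j,j'}y_jy_{j'}$, so that $T_N=T_N(h)$, with envelope $H=Cy^2$. Every row of $w^N$ sums to zero and, by Lemma 1(i), has at most $C$ non-zero entries, each bounded by $C$. The trace condition and Lemma 1(ii) give
$$\mathrm E[w_{11}^Nf(X_1)]\to\mathrm Ef(X_1)\qquad\text{whenever }f(X_1)\in L^1. \tag{10}$$
For $K<M\le N$, define the bounded variables
$$P_1^{M,N}=2\sum_{j=2}^Mw_{1j}^Mw_{1j}^N,\qquad P_2^{M,N}=w_{11}^Mw_{11}^N .$$

**Lemma 5.** *Under (B1), $\mathrm ES_N\to V$ and $\|T_N-T_N^0\|_2=o(\sqrt N)$, where*
$$T_N^0=\sum_i(\sigma_i^2-V)+\sum_iw^N_{ii}(r_i^2-\sigma_i^2)+\sum_{i\ne j}w^N_{ij}r_ir_j .$$
*Furthermore,*
$$\mathrm E[T_MT_N]=M\Big(\theta_0+\mathrm E[\sigma_1^4P_1^{M,N}]+\mathrm E[V_4'(X_1)P_2^{M,N}]\Big)+o(N), \tag{11}$$
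*and $\liminf v_N>0$ if $V>0$.*

*Proof.* The decomposition is that of [18]. We have $T_N-T_N^0=T_N(f)$ for the kernel
$$f=\sum_{j,j'}W_{j,j'}(y_jy_{j'}-r_jr_{j'})+\sum_jW_{j,j}\big(\sigma(x_j)^2-\sigma(x_0)^2\big).$$
Because the row and column sums vanish, $y_j$ may be replaced here by $r_j+m(x_j)-m(x_0)$. Apply Lemma 1(ii) to $m$ in $L^4$ and to $\sigma^2$ in $L^2$. By Hölder's inequality, $\mathrm EU_N((f^{(l)})^2)=o(N)$ for each $l$. Together with (4), this proves the first two claims.

The three sums in $T_N^0$ are mutually orthogonal, also across different sample sizes. Conditioning on the inputs and labels gives (11) with $\sigma_1^2\sigma_j^2$ in place of $\sigma_1^4$ in the $j$-th term of $P_1^{M,N}$. A non-zero $w_{ij}^N$ requires $i$ and $j$ to share a $K$-list, so by Lemma 1(ii) the replacement costs $o(N)$.

Finally, the row properties give $P_1^{N,N}\ge c(w_{11}^N)^2$, and
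$$\mathrm E[\sigma_1^4(w_{11}^N)^2]\ge(\mathrm E[\sigma_1^2w_{11}^N])^2\to V^2$$
by (10). □

**Lemma 6.** *Suppose that (B1) holds and $\tau^2=\mathrm{Var}[r_1^2]>0$. Let $f_N$ be kernels such that $h-f_N$ has an envelope whose $L^2$ norm tends to zero, and put $e_N=T_N(f_N)-T_{N-1}(f_N)$. There is an $N_0$ such that, for all finitely supported $(x_N)_{N>N_0}$,*
$$\Big\|\sum_Nx_Ne_N\Big\|_2\ge\frac\tau2|x|_2 .$$

*Proof.* The variables $\psi_i=(r_i^2-V)/\tau$ are orthonormal. Set $\beta_N(f)=\mathrm E[T_N(f)\psi_1]$. Lemma 5 and (10) give
$$\beta_N(h)=N^{-1}\mathrm E\Big[T_N\sum_{i\le N}\psi_i\Big]\to(\theta_0+\theta_2)/\tau=\tau.$$
The kernel $\mathcal Lh$ is again of the form (1), with $K+1$ neighbors and trace $(K+1)-K=1$. Hence $\beta_N(\mathcal Lh)\to\tau$ too.

By Bessel's inequality, $N\beta_N(f)^2\le\|T_N(f)\|_2^2$. So (4) shows that $\beta_N(f_N)$ and $\beta_N(\mathcal Lf_N)$ both tend to $\tau$. Multiplying (5) by $\sum_{i\le N}\psi_i$ and taking expectations gives
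$$(N-1)\big(\beta_N(f)-\beta_{N-1}(f)\big)=\beta_N(\mathcal Lf)-\beta_N(f).$$
Therefore $\mathrm E[e_N\psi_j]$ equals $0$ for $j>N$, equals $\tau+o(1)$ for $j=N$, and is $o(1/N)$ uniformly in $j<N$. The claim follows from Bessel's inequality and Hardy's inequality $\sum_j(\sum_{N\ge j}|x_N|/N)^2\le4|x|_2^2$. □

### 5.4. Gaussian Approximation in a Maximum Norm

Let $F=F(Z_1,\dots,Z_M)$ be a bounded centered random vector with covariance $\Sigma$. Its coordinates $a$ are divided into finitely many groups $k\ge2$, and group $k$ has at most $2^k$ members. In any expression involving $a$, the letter $k$ denotes its group.

Let $Z'$ be an independent copy of $Z$. Write $F^A$ for $F$ evaluated with $Z_j'$ in place of $Z_j$ for $j\in A$, and define
$$\Delta_i=F-F^{\{i\}},\qquad\tilde\Delta_i=F^{\{1,\dots,i-1\}}-F^{\{1,\dots,i\}},\qquad\Gamma=\frac14\sum_i(\Delta_i\tilde\Delta_i^T+\tilde\Delta_i\Delta_i^T).$$
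For bounded $\varphi$, Chatterjee's identity [6] reads
$$\mathrm E[\varphi(F)F]=\frac12\sum_i\mathrm E\big[(\varphi(F)-\varphi(F^{\{i\}}))\tilde\Delta_i\big]. \tag{12}$$
To verify it, telescope $F-F^{\{1,\dots,M\}}$ and exchange $Z_i$ with $Z_i'$ in the $i$-th term. In particular, $\mathrm E\Gamma=\Sigma$. Put
$$d_{ia}=|\Delta_{ia}|+|\tilde\Delta_{ia}|,\qquad D_a=|(\Gamma-\Sigma)_{a\cdot}|_2,\qquad R_a=\sum_id_{ia}|d_i|_1^2 .$$

**Lemma 7.** *Suppose that numbers $0\le\lambda_a\le2^k$ and $\mu_k\ge1$ and a covariance matrix $\Sigma_0$ satisfy:*

1. *$|d_i|_1\le1$ a.s. for all $i$;*
2. *$\|D_a\|_k\le\mu_k\sqrt{1+\lambda_a}$ and $\|R_a\|_k\le\mu_k(1+\lambda_a)$ for all $a$;*
3. *$\Sigma_0+u\Sigma\succeq\mathrm{diag}(1+u\lambda_a)$ for $0\le u\le1$.*

*Let $G$ and $\eta$ be centered Gaussian vectors with covariances $\Sigma$ and $\Sigma_0$, with $F,G,\eta$ independent. Then the laws of $F+\eta$ and $G+\eta$ have a coupling whose expected distance in the norm $\max_a|x_a|/(k^4\mu_k)$ is at most an absolute constant.*

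*Proof.* We repeatedly use the bound
$$\mathrm E\max_{a\text{ in group }k}|x_a|\le2\max_{a\text{ in group }k}\|x_a\|_k. \tag{13}$$
By Kantorovich duality and mollification, it suffices to compare expectations of a smooth function $f_0$ with bounded derivatives and $\sum_ak^4\mu_k|\partial_af_0|\le1$.

Let $\omega$ have independent coordinates with density $e^{-|x|}/2$. By (13), replacing $f_0$ with $f=\mathrm Ef_0(\cdot+\omega)$ costs an absolute constant. Put $\pi_a=\mathrm E|\partial_af_0(\cdot+\omega)|$. The form of the density gives
$$|\partial_af(x+y)|\le e\,\pi_a(x)\quad\text{for }|y|_1\le1,\qquad\sum_ak^4\mu_k\pi_a\le1. \tag{14}$$

Set $\Psi_t=\sqrt tF+\sqrt{1-t}\,G+\eta$. Gaussian integration by parts, (12) and Taylor's formula give
$$\begin{aligned}\frac d{dt}\mathrm Ef(\Psi_t)={}&\frac12\mathrm E\langle\Gamma-\Sigma,\nabla^2f(\Psi_t)\rangle\\&-\frac{\sqrt t}4\sum_i\int_0^1(1-s)\,\mathrm E\nabla^3f(\Psi_t-s\sqrt t\Delta_i)[\Delta_i,\Delta_i,\tilde\Delta_i]\,ds .\end{aligned}$$
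By condition 3, the vector $\sqrt{1-t}\,G+\eta$ is distributed as $(\nu_a\zeta_a)_a$ plus an independent Gaussian vector. Here the $\zeta_a$ are independent standard normal variables and $\nu_a^2=1+(1-t)\lambda_a$.

Order the coordinates so that $\lambda_a$ is non-decreasing. In each mixed derivative, keep the derivative with the smallest index and remove the others by integration by parts in $\zeta$.

The second order term becomes
$$\frac12\mathrm E\sum_a\partial_af(\Psi_t)\sum_{a'\ge a}\big(2-I(a'=a)\big)(\Gamma-\Sigma)_{aa'}\frac{\zeta_{a'}}{\nu_{a'}} .$$
Given $(Z,Z')$, the inner sum is centered normal with standard deviation at most $2D_a/\nu_a$.

By (14) and condition 1, the third order term is at most, in absolute value,
$$C\,\mathrm E\sum_a\pi_a(\Psi_t)\,\nu_a^{-2}\sum_i\sum_{a',a''\ge a}d_{ia}d_{ia'}d_{ia''}\big(|\zeta_{a'}\zeta_{a''}|+1\big).$$
By Minkowski's inequality given $(Z,Z')$, the coefficient of $\pi_a(\Psi_t)$ has $L^k$ norm at most $Ck\|R_a\|_k/\nu_a^2$.

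We have $1\le(1+\lambda_a)/\nu_a^2\le\min\{(1-t)^{-1},2^{k+1}\}$. Condition 2, (13) and (14) therefore yield
$$\Big|\frac d{dt}\mathrm Ef(\Psi_t)\Big|\le C\sum_kk^{-3}\min\{(1-t)^{-1},2^{k+1}\}.$$
The integral over $(0,1)$ is at most $C\sum_kk^{-2}$. □

## 6. Proofs

### 6.1. Proof of Theorem 1

**Step 1: localization.** Choose $b_k=2^{k/4}$ for (a) and $b_k=2^{2k/q}$ for (b). For bounded outputs, choose $b_k=\max(1,\|H\|_\infty)$. In all cases $b_k$ and $2^k/b_k^2$ are non-decreasing.

The kernel $h_k=h\,I(\max_jH(z_j)\le b_k)$ has envelope $H_k=H\,I(H\le b_k)$. The kernel $h-h_k$ has envelope $H-H_k$, and $\epsilon_k=\|H-H_k\|_2\to0$. Throughout, $k\ge k_0$ for a sufficiently large fixed $k_0$.

For $i\le2^{k+1}$, let $\mathcal N_i$ be the $k^2$-list of $i$ among the first $2^{k+1}$ observations. If $\mathcal N_i\setminus\{i\}$ contains at least $K$ indices not exceeding $2^k$, put
$$u_i(N)=I(i\le N)\,h_k(Z_{N[i,0]},\dots,Z_{N[i,K]}),\qquad2^k\le N\le2^{k+1}.$$
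Otherwise put $u_i\equiv0$. The path $u_i$ is determined by the observations in $\mathcal N_i$ and their indices, and it jumps only at times $N\in\mathcal N_i$. Let $\tilde T_{k,N}=\sum_i(u_i(N)-\mathrm Eu_i(N))$. Lemma 1(iii) gives
$$\|\tilde T_{k,N}-T_N(h_k)\|_2\le C2^kb_ke^{-k^2/100}. \tag{15}$$

On the integer block $\mathcal I_k=(2^k,2^{k+1}]$, take the $2^k$ orthogonal Haar functions $\chi_a$. These are the constant $1$ and, for each dyadic subinterval of length at least two, the function equal to $1$ on its left half and $-1$ on its right half. Let $J_a$ be the support of $\chi_a$. Define the coordinates of group $k$ by
$$F_a=\frac1{s_k}\sum_{N\in\mathcal I_k}\chi_a(N)\big(\tilde T_{k,N}-\tilde T_{k,N-1}\big),\qquad s_k=k^{20}b_k,\qquad\lambda_a=\frac{|J_a|}{k^6s_k^2}.$$
We apply Lemma 7 to the groups $k_0\le k\le k_1$, with all constants independent of $k_1$. A superscript $(k)$ on a vector denotes its restriction to group $k$.

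Before centering, the contribution of $u_i$ to $F^{(k)}$ vanishes in coordinate $a$ unless $\mathcal N_i$ meets $J_a$. Its $\ell^1$ norm is at most $Ck^3s_k^{-1}\max_{j\in\mathcal N_i}H_k(Z_j)$, since each time lies in $k+1$ supports.

Replacing one observation affects only the lists that contain it before or after the replacement. There are at most $Ck^2$ such lists. Hence $|d_i|_1\le C\sum_{k\ge k_0}k^{-15}\le1$, which is condition 1.

**Step 2: the dependence structure.** Fix a coordinate $a$ in group $k$ and a group $l$, possibly equal to $k$. Put $L=(k+l)^3$.

We shall resample the pair $(Z_j,Z_j')$ by an independent pair $(Z_j'',Z_j''')$. Call a sample *relevant* if it occurs in some $\Delta_i$ or $\tilde\Delta_i$, either originally or after one such resampling. A relevant sample selects one of four copies at each index. Only indices up to $2^{\max(k,l)+1}$ matter, so there are at most $C4^{k+l}$ relevant samples.

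Let *pool $k$* consist of all four copies of the first $2^{k+1}$ observations. Its *pool lists* are its $L$-lists, understood as the whole pool if $L$ is too large. Write $i\sim_kj$ if some pool list contains a copy of $i$ and a copy of $j$. By Lemma 1(i), each index is related to at most $CL^2$ indices. Define pool $l$ and $\sim_l$ in the same way, with the same $L$.

Let $x_i\in[0,1]$ be the maximum of $H_l^2/b_l^2$ over all copies of the indices $j\sim_li$, with $x_i=0$ for $i>2^{l+1}$. Set
$$J_a^+=\{i:\ i\sim_kj\text{ for some }j\in J_a\},\qquad\Theta=\sum_{i\in J_a^+}x_i .$$

Let $\mathcal E$ be the event that, for both groups and every relevant sample, each list $\mathcal N_i$ lies in the pool list of its center. By Lemma 1(iii),
$$P(\mathcal E^c)\le C8^{k+l}e^{-L/50}. \tag{16}$$
On $\mathcal E$, given the pool, the contribution of a pool point is determined by which members of its pool list are selected. Consequently, if $\delta$ is $\Delta_i$, $\tilde\Delta_i$ or a resampled version of either, then on $\mathcal E$:

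- $\delta_a=0$ unless $i\in J_a^+$;
- $|\delta^{(l)}|_1\le Cl^{-15}\sqrt{x_i}$;
- resampling index $j$ changes neither $\delta_a$ nor $\delta^{(l)}$ unless $j\sim_ki$ or $j\sim_li$.

We next bound $\Theta$, without conditioning on $\mathcal E$. The variables $(x_i)_{i\le2^{l+1}}$ are exchangeable. Their sum is at most $CL^2$ times the sum of the i.i.d. values $H_l^2/b_l^2$ over pool $l$. Both parts of Lemma 2 give
$$\Big\|\sum_{i\le2^{k+1}}x_i\Big\|_k\le CL^2\big(2^{\min(k,l)}/b_l^2+k\big)\le CL^2\big(2^k/b_k^2+k\big).$$

The variables $y_j=\sum_{i\sim_kj}x_i$, $j\in\mathcal I_k$, are also exchangeable, because each pool contains either all or none of the indices in $\mathcal I_k$. They satisfy
$$y_j\le CL^2,\qquad\sum_{j\in\mathcal I_k}y_j\le CL^2\sum_{i\le2^{k+1}}x_i,\qquad\Theta\le\sum_{j\in J_a}y_j .$$
Another application of Lemma 2 yields
$$\|\Theta\|_k\le CkL^4\big(1+|J_a|/b_k^2\big). \tag{17}$$

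**Step 3: condition 2.** By Cauchy–Schwarz, $R_a\le C\sum_ll^2R_{a,l}$, where $R_{a,l}=\sum_id_{ia}|d_i^{(l)}|_1^2$. On $\mathcal E$ we have $R_{a,l}\le Cl^{-30}\Theta$.

Likewise $D_a\le\sum_lD_{a,l}$, where $D_{a,l}=|\Gamma_{a,l}-\mathrm E\Gamma_{a,l}|_2$ and
$$\Gamma_{a,l}=\frac14\sum_i\big(\Delta_{ia}\tilde\Delta_i^{(l)}+\tilde\Delta_{ia}\Delta_i^{(l)}\big).$$
Let $Q$ be the sum over $j$ of the squared Euclidean changes in $\Gamma_{a,l}$ caused by resampling index $j$. The three properties in Step 2 and Cauchy–Schwarz give $Q\le CL^4l^{-30}\Theta$ on $\mathcal E$.

The moment Efron–Stein inequality [2, Theorem 2] implies that a real function $\Phi$ of independent variables satisfies
$$\|\Phi-\mathrm E\Phi\|_p\le C\sqrt p\,\Big\|\Big(\sum_j(\Phi-\Phi_j)^2\Big)^{1/2}\Big\|_p\qquad(p\ge2),$$
where $\Phi_j$ has the $j$-th variable resampled. Apply this to $\Phi=D_{a,l}$. The ordinary Efron–Stein inequality, used coordinatewise, gives $\mathrm ED_{a,l}\le(\mathrm EQ)^{1/2}$. Hence $\|D_{a,l}\|_k\le C\sqrt k\,\|Q^{1/2}\|_k$.

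Both $R_{a,l}$ and $Q^{1/2}$ are always at most $C8^{k+l}$. By (16), the event $\mathcal E^c$ contributes at most $C64^{k+l}e^{-(k+l)^2/50}$ to their $L^k$ norms. Using (17) and $L^4\le(kl)^{12}$, and summing over $l$, we obtain
$$\|R_a\|_k\le Ck^{13}\big(1+|J_a|/b_k^2\big),\qquad\|D_a\|_k\le Ck^{13}\big(1+|J_a|/b_k^2\big)^{1/2}.$$
Since $|J_a|/b_k^2=k^{46}\lambda_a$, condition 2 holds with $\mu_k=Ck^{59}$.

**Step 4: the coupling.** For (a), take $\Sigma_0=\mathrm{diag}(1+\lambda_a)$. Condition 3 is then automatic.

For (b), take $\Sigma_0$ to be the identity. Apply Lemma 6 with $f_N=h_k$ for $N\in\mathcal I_k$. By (15) and Cauchy–Schwarz, its conclusion holds for the increments of $\tilde T$, with $\tau/3$ in place of $\tau/2$, once $k_0$ is large. Orthogonality of the Haar functions gives
$$\Sigma\succeq\frac{\tau^2}9\,\mathrm{diag}\big(|J_a|/s_k^2\big)\succeq\mathrm{diag}(\lambda_a),$$
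which implies condition 3.

The bound in Lemma 7 is uniform in $k_1$. By tightness in the product topology and lower semicontinuity of the norm, it persists for a coupling of the infinite sequences. Using regular conditional distributions, extend this coupling to the observations on one side and to the countably many required values of $\mathbb G$ on the other. Then, almost surely,
$$\sup_ak^{-63}\,\big|F_a+\eta_a-\mathbb G(F_a)-\eta'_a\big|<\infty,$$
where $\eta$ and $\eta'$ are each centered Gaussian with covariance $\Sigma_0$. By the Borel–Cantelli lemma, their coordinates are $O(\sqrt{k(\Sigma_0)_{aa}})$, uniformly in $a$.

Haar inversion expresses $\tilde T_{k,N}-\tilde T_{k,2^k}$ as a combination of at most $k+1$ of the $s_kF_a$, with coefficients in $[-1,1]$. Uniformly in $N\in\mathcal I_k$, this variable therefore differs from its image under $\mathbb G$ by
$$o(2^{k/2})\ \text{ in case (a)},\qquad O(k^{84}b_k)\ \text{ in case (b)}, \tag{18}$$
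almost surely.

**Step 5: removing the truncation.** Put $G_N=\mathbb G(T_N)$. The bounds (15) are summable over all $k$ and $N$, so those errors and their Gaussian images tend to zero a.s. It remains to bound
$$E_k=\max_{2^k\le N\le2^{k+1}}\big(|T_N(h-h_k)|+|\mathbb G(T_N(h-h_k))|\big).$$

In case (a), the kernels $h-h_k$, $k\ge k'$, have the common envelope $H-H_{k'}$. Lemma 4 gives
$$\mathrm E\limsup_k\frac{E_k}{\sqrt{2^k\log k}}\le C\epsilon_{k'}\quad\text{for every }k',\qquad\mathrm EE_k\le C\epsilon_k2^{k/2}.$$
Thus $E_k=o(\sqrt{2^k\log k})$ a.s., and $\mathrm EE_k=o(2^{k/2})$.

In case (b), $\mathrm EH^{q/2}<\infty$ gives $\sum_k2^kP(H>b_k)<\infty$. So, almost surely, $U_N(h-h_k)$ vanishes for $2^k\le N\le 2^{k+1}$ and all large $k$. Its mean is at most $C2^k\mathrm E[H-H_k]\le Cb_k$ in absolute value, and its variance is at most $C2^k\epsilon_k^2\le Cb_k^2$. A Gaussian union bound gives $E_k=O(\sqrt k\,b_k)$ a.s. For bounded outputs, $E_k=0$.

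Adding these errors and (18) over the blocks with $2^k<N$ proves (a) and (b).

**Step 6: optimality.** Choose $\rho'\in(\max(\rho,0),2/q)$ and write $U_N=NS_N$. By (6), $G_N-G_{N-1}=O(\sqrt{\log N})$ a.s. By (7), $\mathrm E[U_N-U_{N-1}]$ is bounded. A coupling as in (c) would therefore force $U_N-U_{N-1}=o(N^{\rho'})$ a.s.

Write
$$U_N-U_{N-1}=w_{NN}^NY_N^2+\gamma_NY_N+\gamma_N',$$
with coefficients determined by the inputs, the labels and $Y_1,\dots,Y_{N-1}$. The first coefficient is bounded and has mean one. The other two are bounded in $L^1$, since each has boundedly many terms, chosen independently of the outputs. For a large constant $C$, the events
$$\mathcal A_N=\{w_{NN}^N\ge1/2,\ |\gamma_N|+|\gamma_N'|\le C\}$$
thus have probability at least some $c>0$.

The numbers $p_N=P(Y_1^2>N^{\rho'})$ have infinite sum, because $2/\rho'>q$. It follows that $\sum_Np_NI(\mathcal A_N)=\infty$ with positive probability. Otherwise this sum would be bounded on an event of probability above $1-c/2$, while its integral over that event would be infinite.

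By Lévy's conditional Borel–Cantelli lemma, $\mathcal A_N\cap\{Y_N^2>N^{\rho'}\}$ occurs infinitely often with positive probability. Then $U_N-U_{N-1}\ge N^{\rho'}/4$ infinitely often, a contradiction. □

### 6.2. Proof of Theorem 2

We use local Poisson approximation, as in [20]. Let $M/N\to u\in(0,1]$. Condition on $X_1=x$, a Lebesgue point at which the density $p$ is positive. Consider the points $(Np(x))^{1/n}(X_j-x)$, $2\le j\le N$, and call a point old if $j\le M$. On every fixed ball they converge in total variation to a unit Poisson process whose points are independently old with probability $u$.

Suppose that each cone from Lemma 1 contains $K$ old points within distance $R$ of the origin. Then, in both samples, no point beyond distance $R$ has the origin in its $K$-list, and the lists of the remaining points are determined within distance $3R$. For the Poisson process, this event has probability tending to one as $R\to\infty$.

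The variables $P_j^{M,N}$ are bounded and, by (B2), unaffected by the rescaling. Therefore
$$\mathrm E[P_j^{M,N}|X_1=x]\to A_j(u),\qquad j=1,2,$$
where $A_j(u)$ is the corresponding Poisson expectation. By (11) and dominated convergence, for $0<s\le t$,
$$N^{-1}\mathrm E[T_{\lfloor Ns\rfloor}T_{\lfloor Nt\rfloor}]\to s\big(\theta_0+\theta_1A_1(s/t)+\theta_2A_2(s/t)\big). \tag{19}$$

Each kernel $sA_j(s/t)$ is positive semidefinite. Indeed, it is a limit of normalized expected inner products of the off-diagonal or diagonal parts of the matrices $w^N$, padded with zeros. Applying (6) and (19) to outputs that are standard normal and independent of the inputs gives $\mathrm E(B_j(t)-B_j(s))^2\le C|t-s|$. So the $B_j$ have continuous versions.

By (6) and Kolmogorov's criterion, the polygonal interpolations of $G_{\lfloor Nt\rfloor}/\sqrt N$ are tight. By (19), they converge to $B_\theta$. Theorem 1(a) transfers this convergence to $T$.

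Finally, exchangeability gives $\mathrm E|P_1^{M,N}|\le CM/N$, so $|A_1(u)|\le Cu$. Cauchy–Schwarz gives $A_2(u)\le A_2(1)$. Also $A_1(1)>0$, since $P_1^{N,N}\ge c(w_{11}^N)^2$ and $\mathrm Ew_{11}^N=1$. If $V>0$, the bracket in (19) is thus strictly smaller for small $s/t$ than for $s=t$. For a multiple of Brownian motion it would be constant. □

### 6.3. Proof of Theorems 3 and 4

**Variance estimation.** Let $\omega_i$ be any of $1$, $(w_{ii}^N)^2$ and $\sum_{j\ne i}(w_{ij}^N)^2$. We claim that, almost surely,
$$\frac1N\sum_i\omega_i\hat\sigma_i^4-\mathrm E[\omega_1\sigma_1^4]\to0,\qquad\frac1N\sum_i\omega_i\hat V'_{4,i}-\mathrm E[\omega_1V_4'(X_1)]\to0. \tag{20}$$

By Lemma 1(ii) and Hölder's inequality, replacing differences of outputs by differences of residuals costs $o(1)$ in $L^1$. After this replacement, the two products defining the estimators have conditional means
$$\tfrac14(\sigma_i^2+\sigma_{N[i,1]}^2)(\sigma_{N[i,2]}^2+\sigma_{N[i,3]}^2)\qquad\text{and}\qquad\mathrm E[r_i^4|X_i].$$
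Another use of Lemma 1(ii) shows that the expectations of the differences in (20) tend to zero.

Clipping the outputs to $[-b,b]$ changes each average by at most $CN^{-1}\sum_iY_i^4I(|Y_i|>b)$. The mean and the almost sure limit of this bound vanish as $b\to\infty$. After clipping, replacing one observation changes each average by at most $Cb^4/N$. The bounded differences inequality and the Borel–Cantelli lemma complete the proof of (20).

Lemmas 4 and 5 give $S_N\to V$ a.s. By (11) and (20), $\hat v_N^2-v_N^2\to0$ and $\hat\theta_N\to\theta$ a.s. Since $c\le v_N\le C$ for large $N$, we have $\hat v_N/v_N\to1$. Theorem 1(a) now gives the normal limit in Theorem 3.

**The iterated logarithm.** By Theorem 1(a), it suffices to treat the standard normal variables $\zeta_N=G_N/(v_N\sqrt N)$.

Along $N=\lceil(1+\epsilon)^j\rceil$, the Borel–Cantelli lemma gives $\limsup|\zeta_N|/\sqrt{2\log\log N}\le1$. By (6) and (9) with $p=2\log(j+2)$, the intermediate values add at most $C\sqrt\epsilon$. Letting $\epsilon\to0$ proves the upper bound.

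For the lower bound we use a projection argument of the kind in [8]. Let $N=dM$ with an integer $d\ge2$. The conditional expectations of $T_N$ given $d$ disjoint groups of $M$ observations are orthogonal and identically distributed. Bessel's inequality gives
$$\|\mathrm E[T_N|Z_1,\dots,Z_M]\|_2^2\le\|T_N\|_2^2/d.$$
Hence the variables $\zeta_{d^j}$ have pairwise correlations at most $d^{-1/2}$. By Slepian's comparison with equicorrelated variables,
$$P\Big(\max_{J<j\le2J}\zeta_{d^j}>(1-d^{-1/2})\sqrt{2\log J}\Big)\to1 .$$
These events therefore occur infinitely often, almost surely. Letting $d\to\infty$ and using symmetry completes the proof of Theorem 3.

**Simultaneous coverage.** We claim that
$$\sup_{N\ge M}\frac{|T_N|}{\sqrt M\,g(N/M)}\ \Rightarrow\ \sup_{t\ge1}\frac{|B_\theta(t)|}{g(t)} . \tag{21}$$
Theorem 2 gives this for the suprema over $N\le RM$ and $t\le R$. By Lemma 4 and (9), the suprema over the remaining ranges have means at most $C\sup_{t\ge R}\sqrt{t\log\log t}/g(t)$, uniformly in $M$. This bound tends to zero as $R\to\infty$, which proves (21).

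The same bound shows that each $B_j/g$ is a Gaussian element of the separable Banach space $C_0[1,\infty)$. The supremum norm of a non-zero centered Gaussian element of this space has a distribution function that is continuous and strictly increasing on $[0,\infty)$; see [13]. Here $B_\theta/g$ is non-zero because $\theta_1A_1(1)>0$.

Since $B_\theta/g$ depends continuously on $\theta$, the quantile $c_\alpha$ is continuous at $\theta$. Hence $c_\alpha(\hat\theta_M)\to c_\alpha(\theta)$ a.s., and Theorem 4 follows from (21). □
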